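# The Price of an Unknown Parameter Norm in Logistic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of logistic contextual bandits must depend on the minimum reward variance $\kappa$ when the learner has no bound on the norm of the parameter. Up to factors polynomial in the dimension $d$ and in $\log NT$, for $N$ arms and $T$ rounds, the bound $\sqrt T+\kappa^{-p}$ is attainable if and only if $p\ge\sqrt3/2$. The bound $\kappa^{-p}\sqrt T$ is attainable if and only if $p\ge\varphi^{-5/2}\approx0.3003$, where $\varphi$ is the golden ratio. Under a constant reward gap, the bound $\kappa^{-p}$ is attainable if and only if $p\ge1$. All three exponents are strictly larger than those available to a learner who is given the norm. They follow from a characterization of the attainable regret guarantees as functions of the norm. Our algorithm needs neither a norm bound nor an eigenvalue condition and has $\tilde O(\sqrt{dT}+d^{5/2}\kappa^{-\sqrt3/2})$ regret.

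## 1 Introduction

In a generalized linear contextual bandit (GLB), a learner repeatedly picks one of $N$ arms and receives a reward whose mean is a known function of a linear score. Regret bounds for GLBs involve a lower bound $\kappa$ on the reward variance. In the logistic model with parameter $\beta^*$, the quantity $\kappa^{-1}$ is of order $e^{\|\beta^*\|}$, so its exponent can dominate the whole bound.

Kim, Lee, and Paik (2023) state a regret bound with main term $\tilde O(\sqrt{\kappa^{-1}dT})$ for their algorithm `DDRTS-GLM`. Under a margin condition they state one with main term $\tilde O(\kappa^{-1}d)$. Unlike most work on GLBs, their model allows the norm of $\beta^*$ to be unknown. They list the absence of a lower bound as a limitation.

We find how far the dependence on $\kappa$ can be improved in this model. Over all GLMs with bounded rewards, the exponent in $\kappa^{-1/2}\sqrt T$ cannot be lowered. For logistic rewards it can, and the limit depends on whether the norm is known. The reason is that a parameter of large norm can make one arm good while barely changing the rewards of many similar arms. A learner who cannot exclude such parameters must search these arms even when the true norm is small.

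**Table 1.** The smallest attainable $p$ for logistic rewards, up to factors polynomial in $d$, $\log NT$ and $\log(1/\kappa)$.

| Form of the bound | Norm unknown | Benchmark: norm known |
|---|---|---|
| $\sqrt T+\kappa^{-p}$ | $\sqrt3/2$ | $1/2$ |
| $\kappa^{-p}\sqrt T$ | $\varphi^{-5/2}$ | $1/4$ |
| $\kappa^{-p}$, under a constant gap | $1$ | $1/2$ |

Our contributions are the following.

- We prove a lower bound that links two norms $s\le S$. An algorithm that avoids linear regret at norm $S$ pays $\Omega(e^{\Psi(s,S)})$ at norm at most $s$, for an explicit function $\Psi$ (Theorem 5.2). The hard instances satisfy all six assumptions of Kim, Lee, and Paik (2023).
- We prove an upper bound with the same function $\Psi$ (Theorem 5.1). The main tool is a dimension-free geometric lemma (Lemma 5.7).
- We characterize the guarantees attainable without a norm bound (Theorem 5.3) and derive Table 1 from this characterization.
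- We give an algorithm that uses no norm bound and has a smaller exponent of $\kappa^{-1}$ than the published bounds, including those that use one (Corollary 5.5).

## 2 Generalized linear contextual bandit problem

Let $N,T\ge2$. In round $t$ the learner sees contexts $X_{1,t},\dots,X_{N,t}\in\mathbb R^d$ and selects an arm $a_t$. Write
$$x_t=X_{a_t,t},\qquad z_t=x_t^\top\beta^*,\qquad z_t^*=\max_iX_{i,t}^\top\beta^*.$$
Given the past, the reward $Y_t$ has density $\exp\{yz_t-b(z_t)\}$ with respect to a fixed measure. Its mean is $\mu(z_t)$, where $\mu=b'$. The regret is
$$R(T)=\sum_{t=1}^T\{\mu(z_t^*)-\mu(z_t)\}.$$
Norms are Euclidean, and $\|x\|_V^2=x^\top Vx$.

We set $\kappa=\min_{|z|\le\|\beta^*\|}\mu'(z)$. Kim, Lee, and Paik (2023) enlarge this interval by a fixed amount, which changes $\kappa$ by a constant factor for bounded rewards.

Except in Section 5.4, rewards are Bernoulli, with $b(z)=\log(1+e^z)$. Then $\kappa^{-1}\in[e^{\|\beta^*\|},4e^{\|\beta^*\|}]$, and
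$$|\mu''|\le\mu'\le\tfrac14,\qquad \mu'(y)\le e^{|y-z|}\mu'(z),\qquad \min\{\mu,1-\mu\}\le2\mu',\qquad \mu(z)\le e^{\min\{z,0\}}.\tag{1}$$

## 3 Related works

Filippi et al. (2010) obtained $\tilde O(\kappa^{-1}d\sqrt T)$ regret for GLBs. For logistic rewards, Faury et al. (2020) improved this to $\tilde O(\kappa^{-1/2}d\sqrt T)$ and to $\tilde O(d\sqrt T+d^2\kappa^{-1})$. Abeille, Faury, and Calauzènes (2021) and Lee, Yun, and Jun (2024) sharpened the leading term and gave instance-dependent refinements. In the worst case their additive term is still proportional to $\kappa^{-1}$. We know of no published bound for general arm sets that is polylogarithmic in $N$ and has a smaller exponent in this term.

Li, Lu, and Zhou (2017) and Jun et al. (2021) obtained the order $\sqrt{dT}$ with the layering of Auer (2002). They assume that the context covariance has minimum eigenvalue $\phi>0$. Bae and Lee (2026) removed this condition using a pilot estimate and a one-step correction. We borrow both devices.

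**Table 2.** Regret bounds for logistic rewards, without logarithmic factors.

| Algorithm | Regret bound | Requires |
|---|---|---|
| `Logistic-UCB-2`, `OFUGLB` | $d\sqrt T+d^2\kappa^{-1}$ | norm bound |
| `SupLogistic` | $\sqrt{dT}+\mathrm{poly}(d,\phi^{-1},\kappa^{-1})$ | $\phi>0$ |
| `DDRTS-GLM`, as stated | $\sqrt{T/(\kappa\phi)}+\kappa^{-3}(\phi^{-3}+Nd^2\phi^{-2})$ | $\phi>0$ |
| `SupSplitLog` | $\kappa^{-1}\sqrt{dT}+d^{5/2}\kappa^{-5/2}$ | norm bound |
| Corollary 5.5(a) | $d\sqrt T+d^2\kappa^{-\sqrt3/2}$ | neither |
| Corollary 5.5(b) | $\sqrt{dT}+d^{5/2}\kappa^{-\sqrt3/2}$ | neither |

Dong, Ma, and Van Roy (2019) showed that a logistic model can hide one good arm among many. Bakhtiari et al. (2025) proved an eluder dimension lower bound that is exponential in the norm. Our construction is of the same type, but it places the null parameter and the alternatives at different norms and optimizes the geometry for the pair.

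Gales, Sethuraman, and Jun (2022) and Suder and Laber (2025) study unknown norms in linear bandits. Describing adaptation through a frontier of regret guarantees follows Lattimore (2015), Hadiji (2019), and Zhu and Nowak (2022).

## 4 Proposed methods

### 4.1 Confidence set and one-step estimators

The algorithm takes a confidence level $\delta\in(0,1)$ and a working radius $S\ge1$. We will choose $S$ from $T$ and $d$ alone. Define
$$g=d\log(3ST)+\log\tfrac4\delta+1,\qquad J=2d\log(1+T),\qquad K=\lceil\log_2T\rceil,$$
$$\ell=\log\tfrac{4NTK}{\delta},\qquad\alpha=6\ell+2S.$$

Past rounds are stored in disjoint layers $I_0,\dots,I_K$. Layer $0$ gives a likelihood confidence set of the form used by Lee, Yun, and Jun (2024):
$$L_t(\beta)=\sum_{\tau\in I_0,\ \tau<t}\{b(x_\tau^\top\beta)-Y_\tau x_\tau^\top\beta\},\qquad
\mathcal C_t=\Big\{\|\beta\|\le S:\ L_t(\beta)\le\min_{\|\beta'\|\le S}L_t(\beta')+g\Big\}.$$

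A round $\tau$ in a layer $k\ge1$ carries a pilot score $\tilde z_\tau$ and a weight $w_\tau=\mu'(\tilde z_\tau)$. The estimator of that layer is
$$V_k=I+\sum_{\tau\in I_k}w_\tau x_\tau x_\tau^\top,\qquad
\hat\beta_k=V_k^{-1}\sum_{\tau\in I_k}x_\tau\{w_\tau\tilde z_\tau+Y_\tau-\mu(\tilde z_\tau)\}.$$

### 4.2 Radius-limited optimistic algorithm

**Algorithm 1.** The inputs are $T$, $\delta$, $S$ and $\epsilon_0\in\{0,\,1/(6\sqrt J)\}$. Set $\epsilon_k=2^{-k}\epsilon_0$. Remaining choices go to the smallest index. In each round $t$:

1. Let $l_i$ and $u_i$ be the minimum and maximum of $X_{i,t}^\top\beta$ over $\mathcal C_t$. Set $A_1=\{i:u_i\ge\max_jl_j\}$.
2. If some $i\in A_1$ has $u_i-l_i\ge\epsilon_0$, play such an arm with the largest $u_i$, add $t$ to $I_0$, and end the round. Otherwise set $\hat z_i^{(0)}=l_i$ for $i\in A_1$.
3. For $k=1,\dots,K$:
   - If some $i\in A_k$ has $\alpha\|X_{i,t}\|_{V_k^{-1}}>\epsilon_k$, play it, store $\tilde z_t=\hat z_i^{(k-1)}$, add $t$ to $I_k$, and end the round.
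   - Otherwise set $\hat z_i^{(k)}=X_{i,t}^\top\hat\beta_k$ for $i\in A_k$, and let $A_{k+1}=\{i\in A_k:\hat z_i^{(k)}\ge\max_{j\in A_k}\hat z_j^{(k)}-2\epsilon_k\}$.
4. Play an arm in $A_{K+1}$.

With $\epsilon_0=0$, every round ends in step 2 and the method is the usual optimistic algorithm. Step 1 requires only convex programs.

## 5 Regret analysis

### 5.1 Matching regret bounds

We use the following conditions.

**Assumption 1 (Bounded contexts).** $\|X_{i,t}\|\le1$ for all $i$ and $t$.

**Assumption 2 (Exogenous contexts).** The context sequence is generated before play, independently of the learner and the reward noise. This includes i.i.d. and fixed contexts.

**Assumption 3 (Covariance).** $\mathbb E[N^{-1}\sum_iX_{i,t}X_{i,t}^\top]\succeq\phi I$ for some $\phi>0$.

**Assumption 4 (Gap).** In every round, the best mean reward exceeds every other by more than $\rho_0$.

Assumption 4 is the margin condition of Kim, Lee, and Paik (2023) with margin constant $h=0$. Our upper bounds never use Assumption 3.

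For $S>0$ and $0\le s\le S$, define
$$\Psi(s,S)=\max_{0\le a\le1}\min\big\{sa,\ Sa\sqrt{1-a^2}\big\}=S\,\psi(s/S),\qquad
\psi(q)=\begin{cases}q\sqrt{1-q^2},&q\le1/\sqrt2,\\ 1/2,&q\ge1/\sqrt2.\end{cases}\tag{2}$$
The maximum is attained at $a=\sqrt{1-q^2}$ with $q=\min\{s/S,1/\sqrt2\}$. The function $\psi$ is concave and nondecreasing.

**Theorem 5.1 (Upper bound).** *Suppose Assumption 1 holds and $s:=\|\beta^*\|\le S$. Let $\Lambda=S+\log(NT/\delta)$. For a universal constant $C$, each of the following holds with probability at least $1-\delta$.*

*(a) If $\epsilon_0=0$, then even for adaptively chosen contexts,*
$$R(T)\le C\big(\Lambda^2d\sqrt T+\Lambda^9d^2e^{\Psi(s,S)}\big).$$
*Under Assumption 4, the first term can be replaced by $\Lambda^4d^2/\rho_0$.*

*(b) If $\epsilon_0=1/(6\sqrt J)$ and Assumption 2 holds, then*
$$R(T)\le C\big(\Lambda^{3/2}\sqrt{dT}+\Lambda^{9/2}d^{5/2}+\Lambda^9d^2e^{\Psi(s,S)}\big).$$

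**Theorem 5.2 (Lower bound).** *Let $0<s\le S$ satisfy $\Psi:=\Psi(s,S)\ge30$. Set*
$$q=\min\{s/S,1/\sqrt2\},\qquad M=\lfloor e^\Psi\rfloor,\qquad d=\lceil5\Psi^3\rceil+1.$$
*There are $M+1$ fixed arms in the unit ball of $\mathbb R^d$, and parameters $\beta_0,\dots,\beta_M$ with $\|\beta_0\|\le s$ and $\|\beta_j\|=S$ for $j\ge1$, with the following properties. Assumption 3 holds with $\phi=q^2/(4d)$. Assumption 4 holds with $\rho_0=1/5$ under every $\beta_j$. For every $T$ and every algorithm,*
$$\mathbb E_{\beta_0}R(T)\ge\frac M{160}\qquad\text{or}\qquad\max_{j\ge1}\mathbb E_{\beta_j}R(T)\ge\frac T7.$$

These two theorems determine what can be guaranteed without a norm bound. Call a continuous nondecreasing function $f:[0,\infty)\to[0,1]$ a *profile*. A profile is *attainable* if there are constants $C,c$ and an algorithm such that
$$\mathbb ER(T)\le C\,(d\log NT)^c\ T^{\,f(\|\beta^*\|/\log T)}\tag{3}$$
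for all $d,N,T$, all $\beta^*\in\mathbb R^d$, and all contexts satisfying Assumptions 1 and 2. The algorithm may know $d$, $N$, $T$ and the context distribution. Let $\sigma=\sup\{\xi:f(\xi)<1\}$, with $\sigma=0$ if $f\equiv1$.

**Theorem 5.3 (Attainable profiles).** *A profile $f\ge1/2$ is attainable if and only if*
$$\sigma<\infty\qquad\text{and}\qquad f(\xi)\ge\Psi(\xi,\sigma)\quad\text{for all }0\le\xi<\sigma.\tag{4}$$
*When (4) holds, Algorithm 1 with $S=\max\{1,\sigma\log T\}$ attains $f$. Condition (4) remains necessary if (3) is required only for fixed arms satisfying Assumptions 3 and 4 with $\rho_0=1/5$, and if the prefactor may also be polynomial in $\phi^{-1}$ and $\|\beta^*\|$.*

The restriction $f\ge1/2$ reflects the classical $\sqrt T$ lower bound. The theorem says that every attainable profile is attained by fixing a radius in advance. Estimating the norm from data cannot improve the exponents.

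**Corollary 5.4 (Sharp exponents).** *Let $p>0$. With the prefactor of (3):*

*(a) the bound $\sqrt T+\kappa^{-p}$ is attainable if and only if $p\ge\sqrt3/2$;*

*(b) the bound $\kappa^{-p}\sqrt T$ is attainable if and only if $p\ge\varphi^{-5/2}$, where $\varphi=(1+\sqrt5)/2$.*

The next corollary makes the dependence on $d$ explicit. Here $\tilde O$ hides only powers of $\log NT$.

**Corollary 5.5 (Explicit bounds).** *Run Algorithm 1 with $\delta=1/T$ and $S=\frac2{\sqrt3}\log(e+T/d^2)$. For every $\beta^*\in\mathbb R^d$, with the choices of $\epsilon_0$ and the context assumptions of the two parts of Theorem 5.1,*
$$\text{(a)}\ \ \mathbb ER(T)=\tilde O\big(d\sqrt T+d^2\kappa^{-\sqrt3/2}\big),\qquad
\text{(b)}\ \ \mathbb ER(T)=\tilde O\big(\sqrt{dT}+d^{5/2}\kappa^{-\sqrt3/2}\big).$$
*Restarting on epochs of doubling length gives the same bounds without knowledge of $T$.*

The benchmark column of Table 1 is the diagonal case $s=S$, where $\Psi=S/2$ and $\kappa$ is evaluated at the given bound $S$. Its upper bounds follow from Theorem 5.1 and $\min\{T,e^{S/2}\}\le e^{S/4}\sqrt T$. Its lower bounds follow from Theorem 5.2 with $T=M$.

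### 5.2 Key derivations for the regret bounds

Define the Bhattacharyya divergence
$$D(y,z)=\tfrac12\{b(y)+b(z)\}-b\big(\tfrac{y+z}2\big).$$
For $t\in I_0$, let $\omega_t=u_{a_t}-l_{a_t}$ be the confidence width of the played arm. The first lemma follows standard likelihood arguments (for example, Zhang 2006).

**Lemma 5.6 (Confidence set).** *Suppose Assumption 1 holds and $\|\beta^*\|\le S$. With probability at least $1-\delta/2$, for all $t\le T$ we have $\beta^*\in\mathcal C_t$ and*
$$\sum_{\tau\in I_0,\ \tau<t}D(x_\tau^\top\beta,z_\tau)\le\tfrac32g\qquad\text{for all }\beta\in\mathcal C_t.\tag{5}$$
*On this event,*
$$\sum_{t\in I_0}\mu'(z_t)\,\omega_t^2\le Q:=540S^2gJ.\tag{6}$$

By (6), at most $Q/\kappa$ rounds have $\omega_t>1$. Counts of this kind produce the usual $d^2\kappa^{-1}$ term. The next lemma improves the count by also using the norm of the optimistic parameter. That parameter must give the current arm a high score while keeping most earlier arms low.

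**Lemma 5.7 (Two-radius counting lemma).** *Let $S\ge1$, $G\ge1$, $v\le0$ and $\|\beta^*\|\le s\le S$. Let $x_1,\dots,x_n$ have norm at most $1$, and let $\beta_1,\dots,\beta_n$ have norm at most $S$. Suppose that for every $k$,*
$$\sum_{j\le n}\mu(x_j^\top\beta^*)\le G,\qquad\sum_{j<k}\mu(x_j^\top\beta_k)\le G,\qquad x_k^\top\beta_k\ge v.$$
*Then $ne^v\le45S^4Ge^{\Psi(s,S)}$.*

*Proof.* Let $B=\lfloor n/(3S^2)\rfloor$. If $B<8S^2G$, then $n\le27S^4G$ and the claim holds. Assume $B\ge8S^2G$.

**Step 1. Some vector is aligned with an average of its predecessors.** We use a squared-norm potential, as in the analysis of the perceptron. Set
$$m_{B+1}=\frac1B\sum_{j\le B}x_j,\qquad m_{k+1}=m_k+\frac{x_k-m_k}B\quad(B<k\le n).$$
Each $m_k$ is a convex combination of $x_1,\dots,x_{k-1}$ with weights at most $1/B$. Also,
$$\|m_{k+1}\|^2-\|m_k\|^2\le\frac2B\,m_k^\top(x_k-m_k)+\frac4{B^2}.$$
The left sides sum to at least $-1$. Hence some $k$ satisfies
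$$m_k^\top(x_k-m_k)\ge-\frac B{2(n-B)}-\frac2B\ge-\frac1{2S^2}.\tag{7}$$
Fix this $k$, and write $m=m_k=\sum_{j<k}\lambda_jx_j$ and $a=\|m\|\le1$.

**Step 2. The average has a low score.** Let $L=\log(B/G)$, so that $e^L\ge8S^2$. For $\beta\in\{\beta^*,\beta_k\}$, the hypotheses give $\sum_j\lambda_j\mu(x_j^\top\beta)\le e^{-L}$. For $y\le S$,
$$y=\log\mu(y)+b(y)\le\log\mu(y)+4S\mu(y).$$
Indeed, $b(y)\le e^y\le2\mu(y)$ when $y\le0$, and $b(y)\le2S\le4S\mu(y)$ when $0\le y\le S$. By concavity of the logarithm,
$$m^\top\beta\le-L+4Se^{-L}\le1-L\qquad\text{for }\beta\in\{\beta^*,\beta_k\}.\tag{8}$$

**Step 3. Each radius bounds $L+v$.** Applying (8) to $\beta^*$ gives
$$L+v\le L\le1+sa.$$
By (7), $\|a^2x_k-m\|^2\le a^2(1-a^2)+S^{-2}$. Applying (8) to $\beta_k$ and using $a^2v\ge v$,
$$L+v-1\le\beta_k^\top(a^2x_k-m)\le Sa\sqrt{1-a^2}+1.$$
By (2), these two bounds give $L+v\le\Psi(s,S)+2$. Since $n\le6S^2B=6S^2Ge^L$ and $6e^2<45$, the claim follows. ∎

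The construction behind Theorem 5.2 makes both bounds of Step 3 tight up to additive constants when $s\le S/\sqrt2$. Its arms share a component of length $a$ and are otherwise almost orthogonal.

### 5.3 Regret bounds under a margin condition

A gap removes the $\sqrt T$ term. With an unknown norm, a trade-off between $T$ and $\kappa$ remains.

**Theorem 5.8.** *Restrict (3) to instances satisfying Assumption 4 with $\rho_0=1/5$. Then an arbitrary profile is attainable if and only if (4) holds. In particular, for $0\le\nu\le1/\sqrt2$ and $p>0$, the bound $T^\nu+\kappa^{-p}$ is attainable if and only if*
$$\nu^2+p^2\ge1.$$

Taking $\nu=0$ shows that a bound polylogarithmic in $N$ and $T$ needs the full power $\kappa^{-1}$ when the norm is unknown. This is the power in the main term of the margin bound stated by Kim, Lee, and Paik (2023).

### 5.4 A lower bound for general bounded rewards

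The improvement over $\kappa^{-1/2}\sqrt T$ depends on the link function.

**Proposition 5.9.** *For every sufficiently large $S$, there is a GLM with rewards in $[0,2]$ for which the following holds. Take the arms of Theorem 5.2 with $s=S$, so that $d=O(\log^3(1/\kappa))$ and $\phi^{-1}=O(d)$. At a horizon $T=\Theta(\kappa^{-1})$, every algorithm has*
$$\mathbb ER(T)=\Omega\big(\sqrt{T/\kappa}\big)=\Omega(\kappa^{-1})$$
*for some parameter of norm $S$, even if it is given $S$.*

## Appendix A. Detailed proofs for Theorem 5.1

The standard inequalities used below are stated in Appendix D.

### A.1 Proof of Lemma 5.6

**Step 1. Properties of $D$.** We have $\partial_yD(y,z)=\frac12\{\mu(y)-\mu(\frac{y+z}2)\}$. So $D$ is $\frac12$-Lipschitz in $y$ and increases as $y$ moves away from $z$. By (1), $b''\ge\mu'(z)/e$ on $[z-1,z+1]$. Therefore
$$D(y,z)\ge\frac{\mu'(z)}{8e}\min\{1,(y-z)^2\}.\tag{9}$$
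Let $p_z$ be the Bernoulli mass function with mean $\mu(z)$. A direct calculation gives
$$\sum_{r\in\{0,1\}}\sqrt{p_y(r)p_z(r)}=e^{-D(y,z)}.$$
Hence $(\sqrt{\mu(y)}-\sqrt{\mu(z)})^2\le2(1-e^{-D})\le2D$, and so
$$\mu(y)\le2\mu(z)+4D(y,z).\tag{10}$$

**Step 2. Concentration.** Let $D_t(\beta)$ denote the left side of (5). Membership in $I_0$ is decided before the reward is observed. So for each fixed $\beta$, the processes
$$\exp\{L_t(\beta^*)-L_t(\beta)\}\qquad\text{and}\qquad\exp\big\{\tfrac12\big(L_t(\beta^*)-L_t(\beta)\big)+D_t(\beta)\big\}$$
are nonnegative martingales starting at $1$.

The ball of radius $S$ has a $1/T$-net with at most $(3ST)^d$ points. By Ville's inequality, with probability at least $1-\delta/2$, both exponents are at most $g-1$ for all net points and all $t$. Both exponents are $T$-Lipschitz in $\beta$, so they are at most $g$ on the whole ball.

The first bound gives $\beta^*\in\mathcal C_t$. For $\beta\in\mathcal C_t$ we have $L_t(\beta)-L_t(\beta^*)\le g$, so the second bound gives (5).

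**Step 3. Summing the widths.** Let $H_t=I+\sum_{\tau\in I_0,\tau<t}\mu'(z_\tau)x_\tau x_\tau^\top$. For $\beta\in\mathcal C_t$, every score differs from the true score by at most $2S$. By (5) and (9),
$$\|\beta-\beta^*\|_{H_t}^2\le4S^2+48eS^2g\le135S^2g.$$
Thus $\omega_t^2\le540S^2g\|x_t\|_{H_t^{-1}}^2$. The elliptical potential lemma, applied to $\sqrt{\mu'(z_t)}\,x_t$, gives (6). ∎

### A.2 Regret of layer 0

We work on the event of Lemma 5.6. Note that $g,J=O(d\Lambda)$ and $Q=O(d^2\Lambda^4)$. Let $r_t=\mu(z_t^*)-\mu(z_t)$. For $t\in I_0$, write $\bar u_t=u_{a_t}$, and let $\beta_t\in\mathcal C_t$ satisfy $x_t^\top\beta_t=\bar u_t$.

**Step 1. Approximate optimism.** An optimal arm $i^*$ belongs to $A_1$. If its width is at least $\epsilon_0$, then $z_t^*\le u_{i^*}\le\bar u_t$. Otherwise $z_t^*\le l_{i^*}+\epsilon_0\le\bar u_t+\epsilon_0$, because $a_t\in A_1$. Since $\epsilon_0\le\min\{1,\omega_t\}$, in both cases
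$$z_t^*\le\bar u_t+1,\qquad z_t^*-z_t\le2\omega_t.\tag{11}$$

**Step 2. Rounds with $\omega_t\le1$.** By (1) and (11), $r_t\le2e^2\mu'(z_t)\omega_t$. Combining this with (6) gives three bounds on the total regret of these rounds.

- By the Cauchy–Schwarz inequality, it is at most $e^2\sqrt{QT}=O(\Lambda^2d\sqrt T)$.
- Under Assumption 4 we have $r_t\le r_t^2/\rho_0$, so it is at most $e^4Q/\rho_0=O(\Lambda^4d^2/\rho_0)$.
- If $\epsilon_0>0$, then $\omega_t\le\omega_t^2/\epsilon_0$, so it is at most $2e^2Q/\epsilon_0=O(\Lambda^{9/2}d^{5/2})$.

**Step 3. Rounds with $\omega_t>1$.** By (6), the sum of $\mu'(z_t)$ over these rounds is at most $Q$. Those with $z_t\ge0$ have $r_t\le1-\mu(z_t)\le2\mu'(z_t)$, so they contribute at most $2Q$.

Let $F$ be the set of the remaining rounds, which have $z_t<0$. By (1), $\sum_{t\in F}\mu(z_t)\le2Q$. By (5) and (10), for each $t\in F$,
$$\sum_{\tau\in F,\ \tau<t}\mu(x_\tau^\top\beta_t)\le4Q+6g=:G.$$
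Partition $F$ according to $v_t=\lfloor\min\{\bar u_t,0\}\rfloor$, which takes at most $3S$ values. By (1) and (11), $r_t\le\mu(\bar u_t+1)\le e^{2+v_t}$.

Each class, listed in time order, satisfies the hypotheses of Lemma 5.7. Hence
$$\sum_{t\in F}r_t\le135e^2S^5Ge^{\Psi(s,S)}=O\big(\Lambda^9d^2e^{\Psi(s,S)}\big).$$
When $\epsilon_0=0$, all rounds belong to $I_0$. This proves part (a).

### A.3 Regret of the remaining layers

Now let $\epsilon_0=1/(6\sqrt J)\le1/6$.

**Step 1. Conditional independence.** Take independent uniform variables $U_{t,k}$ on $[0,1]$, for $t\le T$ and $0\le k\le K+1$. If round $t$ is assigned to layer $k$, generate $Y_t=\mathbb I\{U_{t,k}\le\mu(z_t)\}$, using $k=K+1$ for step 4. This leaves the law of the process unchanged.

Let $\mathcal G_k$ be generated by all contexts and all $U_{t,j}$ with $j<k$. No layer uses data from a higher layer. So the event that a round reaches layer $k\ge1$, its set $A_k$, and its scores $\hat z^{(k-1)}$ are $\mathcal G_k$-measurable.

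The decision to play at layer $k$ uses only these quantities and $V_k$. By induction on $t$, the set $I_k$, its arms and its weights are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the variables $\eta_\tau=Y_\tau-\mu(z_\tau)$, $\tau\in I_k$, are therefore independent and centered.

**Step 2. Total weight.** A round enters $I_k$ only if $\|x_t\|_{V_k^{-1}}>\epsilon_k/\alpha$. The elliptical potential lemma gives
$$W_k:=\sum_{\tau\in I_k}w_\tau\le\alpha^2J/\epsilon_k^2.\tag{12}$$

**Step 3. Prediction error.** Let $E_0$ be the event of Lemma 5.6. On $E_0$, every computed $\hat z_i^{(0)}$ is within $\epsilon_0$ of the true score. Let $E_k$ be the event that $E_{k-1}$ holds and every computed $\hat z_i^{(k)}$ is within $\epsilon_k$ of the true score. Then $E_{k-1}\in\mathcal G_k$.

Condition on $\mathcal G_k$ and suppose $E_{k-1}$ holds. Fix $X=X_{i,t}$, and take $I_k$ and $V_k$ as they stand at the start of round $t$. Put $c_\tau=X^\top V_k^{-1}x_\tau$ and $\chi=\|X\|_{V_k^{-1}}$. Then $|c_\tau|\le\chi$ and $\sum_\tau w_\tau c_\tau^2\le\chi^2$. We have
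$$X^\top(\hat\beta_k-\beta^*)=\sum_\tau c_\tau\eta_\tau-X^\top V_k^{-1}\beta^*+\sum_\tau c_\tau\Delta_\tau,$$
where $\Delta_\tau=\mu(z_\tau)-\mu(\tilde z_\tau)-w_\tau(z_\tau-\tilde z_\tau)$. We bound the three terms in absolute value.

- The first has variance at most $e\chi^2$, by (1). Bernstein's inequality bounds it by $(\sqrt{2e\ell}+\frac23\ell)\chi\le3\ell\chi$, except with probability $2e^{-\ell}$.
- The second is at most $S\chi$.
- By (1) and Taylor's theorem, $|\Delta_\tau|\le\frac e2w_\tau\epsilon_{k-1}^2=2ew_\tau\epsilon_k^2$. By the Cauchy–Schwarz inequality and (12), the third term is at most $2e\epsilon_k^2\sqrt{W_k}\,\chi\le e\epsilon_0\sqrt J\,\alpha\chi\le\alpha\chi/2$.

The total is at most $\alpha\chi$, and $\alpha\chi\le\epsilon_k$ whenever $\hat z_i^{(k)}$ is computed. A union bound over $i$, $t$ and $k$ gives $\mathbb P(E_K)\ge1-\delta$.

**Step 4. Summing the regret.** On $E_K$, an optimal arm survives every elimination, and each arm in $A_k$ has score within $4\epsilon_{k-1}$ of $z_t^*$. For $k\ge2$ this follows from the elimination rule. For $k=1$ it follows from
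$$z_t^*\le l_{i^*}+\epsilon_0\le u_i+\epsilon_0\le X_{i,t}^\top\beta^*+2\epsilon_0.$$
For $t\in I_k$, the interval $[z_t,z_t^*]$ lies within $5\epsilon_{k-1}\le1$ of $\tilde z_t$. Thus $r_t\le8e\,\epsilon_kw_t$. By (12), layers $1,\dots,K$ contribute at most
$$8e\sum_{k}\min\{T\epsilon_k,\ \alpha^2J/\epsilon_k\}\le32e\,\alpha\sqrt{JT}=O(\Lambda^{3/2}\sqrt{dT}).$$
Rounds that reach step 4 contribute at most $T\epsilon_K\le1$. Adding the bounds of Section A.2 proves part (b). ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 5.2

**Step 1. Almost orthogonal directions.** Draw $\gamma_1,\dots,\gamma_M$ independently and uniformly from $\{\pm1\}^{d-1}$. Put $c_i=\gamma_i/\sqrt{d-1}$ and $\bar\gamma_i=(1,\gamma_i)$.

By Hoeffding's inequality, the probability that $|c_i^\top c_j|>1/\Psi$ for some $i\ne j$ is at most
$$M^2e^{-(d-1)/(2\Psi^2)}\le e^{-\Psi/2}.$$
Since $\Psi\ge30$, we have $M\ge16d^2$, and hence
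$$\mathbb E\Big\|\frac1M\sum_i\bar\gamma_i\bar\gamma_i^\top-I\Big\|_F^2=\frac{d(d-1)}M\le\frac1{16}.$$
By Markov's inequality, this Frobenius norm exceeds $1/2$ with probability at most $1/4$. So we can fix vectors such that
$$|c_i^\top c_j|\le1/\Psi\quad(i\ne j),\qquad\frac1M\sum_i\bar\gamma_i\bar\gamma_i^\top\succeq\frac12I.\tag{13}$$

**Step 2. Arms and parameters.** Let $a=\sqrt{1-q^2}$, so that $a\ge q$ and $\Psi=Saq$. For $1\le i,j\le M$, define
$$X_0=\Big(\frac1{Sq},\,0\Big),\qquad X_i=(a,\ qc_i),\qquad\beta_0=(-Sq,\,0),\qquad\beta_j=(-Sq,\ Sac_j).$$
All arms lie in the unit ball, because $Sq\ge\Psi\ge1$. Also $\|\beta_0\|=Sq\le s$ and $\|\beta_j\|=S$. By (13), the average covariance is at least
$$\frac M{2(M+1)}\min\Big\{a^2,\frac{q^2}{d-1}\Big\}I\succeq\frac{q^2}{4d}I.$$
The scores are as follows.

| Parameter | Arm $0$ | Arm $j$ | Arms $i\notin\{0,j\}$ |
|---|---|---|---|
| $\beta_0$ | $-1$ | $-\Psi$ | $-\Psi$ |
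| $\beta_j$ | $-1$ | $0$ | in $[-\Psi-1,-\Psi+1]$ |

Both $\mu(0)-\mu(-1)$ and $\mu(-1)-\mu(-\Psi)$ exceed $1/5$. This verifies Assumption 4.

**Step 3. Change of measure.** Let $n_i$ be the number of pulls of arm $i$, and let $n=\sum_{i\ge1}n_i$. If $\mathbb E_{\beta_0}n>M/32$, then $\mathbb E_{\beta_0}R(T)\ge M/160$.

Otherwise some $j\ge1$ has $\mathbb P_{\beta_0}(n_j\ge1)\le1/32$. Let $\tilde{\mathbb P}$ be the law of the interaction when arm $j$ has its reward law under $\beta_0$ and every other arm has its law under $\beta_j$. The law of arm $j$ is irrelevant until that arm is pulled, so
$$\mathbb P_{\beta_j}(n_j=0)=\tilde{\mathbb P}(n_j=0).$$

Arm $0$ has the same law under every parameter. For the other arms we use
$$b''\le3e^{-\Psi}\quad\text{on }[-\Psi-1,-\Psi+1].\tag{14}$$
The Kullback–Leibler divergence between the reward laws at scores $z$ and $y$ is $b(y)-b(z)-b'(z)(y-z)$. For $z=-\Psi$ and $|y-z|\le1$, it is at most $\frac32e^{-\Psi}$. The divergence decomposition gives
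$$\mathrm{KL}(\mathbb P_{\beta_0}\|\tilde{\mathbb P})\le\tfrac32e^{-\Psi}\,\mathbb E_{\beta_0}n\le\tfrac3{64}.$$
By Pinsker's inequality,
$$\mathbb P_{\beta_j}(n_j=0)\ge1-\tfrac1{32}-\sqrt{\tfrac3{128}}>\tfrac34.$$
On this event the regret is at least $T/5$. Thus $\mathbb E_{\beta_j}R(T)\ge3T/20\ge T/7$. ∎

### B.2 Proof of Proposition 5.9

Take $s=S$, so that $\Psi=S/2$, and let $\varepsilon=e^{-S/4}$. Write $\mu_0$ for the logistic function. At score $z$, let $Y=Y'+\varepsilon Y''$, where $Y'$ and $Y''$ are independent Bernoulli variables with means $\mu_0(z)$ and $\mu_0(\varepsilon z)$. This is a GLM with
$$b(z)=\log(1+e^z)+\log(1+e^{\varepsilon z}),\qquad b''(z)=\mu_0'(z)+\varepsilon^2\mu_0'(\varepsilon z).$$
Since $\varepsilon^2=e^{-\Psi}$ and $e+\frac14<3$, condition (14) holds. Since $\varepsilon S\to0$, parameters of norm $S$ have $e^{-\Psi}/5\le\kappa\le3e^{-\Psi}$ for large $S$. All reward gaps are at least as large as in the logistic model.

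Set $T=\lfloor M/32\rfloor=\Theta(\kappa^{-1})$. Then $n\le M/32$ always, so Step 3 of Section B.1 gives $\mathbb E_{\beta_j}R(T)\ge T/7$ for some $j\ge1$. ∎

## Appendix C. Proofs for the attainable guarantees

### C.1 The characterization in Theorems 5.3 and 5.8

**Necessity.** Fix $0<\xi\le\zeta<\sigma$, so that $f(\zeta)<1$. Apply Theorem 5.2 with $s=\xi\log T$ and $S=\zeta\log T$, and let $T\to\infty$. Then $M=\lfloor T^{\Psi(\xi,\zeta)}\rfloor$.

The quantities $d$, $\phi^{-1}$, $\log N$ and $S$ are all $O(\log^3T)$, so every permitted prefactor is $T^{o(1)}$. Under each $\beta_j$ with $j\ge1$, the guarantee (3) gives expected regret at most $T^{f(\zeta)+o(1)}=o(T)$. For large $T$, the first alternative of Theorem 5.2 must therefore hold:
$$M/160\le\mathbb E_{\beta_0}R(T)\le T^{f(\xi)+o(1)}.$$
Thus $f(\xi)\ge\Psi(\xi,\zeta)$. Taking $\xi=\zeta$ gives $\zeta/2<1$, so $\sigma\le2$. Letting $\zeta\uparrow\sigma$ gives (4).

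**Sufficiency.** Assume (4), and run Algorithm 1 with $\epsilon_0=0$, $\delta=1/T$ and $S=\max\{1,\sigma\log T\}$. Let $\xi=\|\beta^*\|/\log T$.

If $\xi\ge\sigma$, then $f(\xi)=1$ by continuity, and (3) follows from $R(T)\le T$. If $\xi<\sigma$, then $\|\beta^*\|\le S$ and
$$\Psi(\|\beta^*\|,S)\le\max\{\tfrac12,\ f(\xi)\log T\}.$$
Theorem 5.1(a) now gives (3), because $\Lambda=O(\log NT)$. Its $\sqrt T$ term is absorbed when $f\ge1/2$, and is replaced by a polylogarithmic term under Assumption 4. The failure event adds at most $1$ to the expected regret. ∎

### C.2 The exponents in Corollary 5.4 and Theorem 5.8

Up to a constant factor, $\kappa^{-p}=T^{p\xi}$ with $\xi=\|\beta^*\|/\log T$. Every regret bound may also be capped at $T$.

**Additive bounds.** The bound $T^\nu+\kappa^{-p}$ corresponds to $f(\xi)=\min\{1,\max\{\nu,p\xi\}\}$, for which $\sigma=1/p$. With $q=\xi/\sigma$, condition (4) becomes
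$$p\ge\sup_{0<q<1}\frac{\psi(q)}{\max\{\nu,q\}}.$$
The function $\psi(q)$ is nondecreasing and $\psi(q)/q$ is nonincreasing. For $0<\nu\le1/\sqrt2$, the supremum is therefore $\psi(\nu)/\nu=\sqrt{1-\nu^2}$. For $\nu=0$ it is $1$. This completes Theorem 5.8, and $\nu=1/2$ gives Corollary 5.4(a).

**Multiplicative bounds.** The bound $\kappa^{-p}\sqrt T$ corresponds to $f(\xi)=\min\{1,\frac12+p\xi\}$, for which $\sigma=1/(2p)$. Condition (4) becomes
$$p\ge\sup_{0<q<1}\frac{\psi(q)}{1+q}.$$
The ratio decreases for $q\ge1/\sqrt2$. For smaller $q$ it equals $q\sqrt{(1-q)/(1+q)}$, whose logarithmic derivative is $1/q-1/(1-q^2)$.

The maximum is therefore at the root of $q^2+q=1$, namely $q=1/\varphi$. There $1-q=q^2$ and $1+q=1/q$, so the maximum is $q^{5/2}$. ∎

### C.3 Proof of Corollary 5.5

Let $p=\sqrt3/2$ and $s=\|\beta^*\|$, so that $e^{pS}=e+T/d^2$. If $s>S$, then $R(T)\le T\le d^2e^{ps}$.

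Suppose $s\le S$. The tangent to the concave function $\psi$ at $1/2$ gives
$$\Psi(s,S)\le\tfrac23ps+\tfrac16pS.$$
Hence, for any $c$,
$$d^2e^{\Psi(s,S)}\le(d^ce^{ps})^{2/3}(d^{6-2c}e^{pS/2})^{1/3}\le d^ce^{ps}+d^{6-2c}\big(2+\sqrt T/d\big).$$
Use $c=2$ in Theorem 5.1(a) and $c=5/2$ in Theorem 5.1(b). In both cases $\Lambda=O(\log NT)$ and $e^{ps}\le\kappa^{-p}$.

If $T$ is unknown, apply these bounds to each of the $O(\log T)$ epochs and add them. ∎

## Appendix D. Technical lemmas

**Elliptical potential lemma** (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11). If $v_1,\dots,v_T\in\mathbb R^d$ have norm at most $1$ and $H_t=I+\sum_{\tau<t}v_\tau v_\tau^\top$, then $\sum_t\|v_t\|_{H_t^{-1}}^2\le2d\log(1+T)$.

**Ville's inequality.** A nonnegative martingale starting at $1$ ever exceeds $\lambda$ with probability at most $1/\lambda$.

**Bernstein's inequality.** Let $Z_i$ be independent and centered, with $|Z_i|\le B$ and total variance at most $V$. Then $|\sum_iZ_i|\le\sqrt{2V\ell}+\frac23B\ell$ with probability at least $1-2e^{-\ell}$.

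**Divergence decomposition** (Lattimore and Szepesvári 2020, Lemma 15.1). If one algorithm is run on arm laws $(P_i)$ and $(P_i')$, the two interaction laws satisfy $\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_i\mathbb E[n_i]\,\mathrm{KL}(P_i\|P_i')$, where the expectation is under $\mathbb P$.

## Appendix E. Limitations

1. The exponents of $\kappa$ are sharp, but we do not claim that the powers of $d$ or of the logarithms are. The leading terms of Abeille, Faury, and Calauzènes (2021) and Lee, Yun, and Jun (2024) also adapt to the variance of the optimal arm, which our stated bounds do not.

2. The lower bound uses polynomially many arms in $T$, so it concerns guarantees that are polylogarithmic in $N$. Guarantees polynomial in $N$, such as those of Foster and Rakhlin (2020), are not restricted by it. The burn-in term of Kim, Lee, and Paik (2023) also contains a factor $N$. Our proofs neither use nor contradict their theorems.

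3. The lower bounds apply under the probabilistic margin condition with any $h\ge0$. The matching upper bound in Theorem 5.8 is proved only for a deterministic gap.
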